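# Sharp Order Thresholds for Tensor Power Iteration on Random Overcomplete Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Zhou proved that randomly initialized power iteration needs polynomially many steps to find a component of a sufficiently overcomplete random tensor of fixed even order. A higher order sharpens the nonlinearity, so their lower bound must fail once the order is large enough. We ask at which order it fails, and how the iteration behaves just before that point.

For rank $k=d^{c}$ in dimension $d$, with any $c>1$, there is a sharp threshold, and it depends on parity. It lies at order $u_*\log k$ for odd orders and at $2u_*\log k$ for even orders, where $u_*\log(e/u_*)=1-1/c$. Above the threshold two steps suffice. At every smaller logarithmic order, polynomially many are necessary. For even orders between $u_*\log k$ and $2u_*\log k$, the iterate stays near its starting point for a polynomial time and then jumps to the nearest component. We find the exponent of this time and show that it has a Weibull limit law. For odd orders just below $u_*\log k$, the iteration converges to a different component after an exponentially distributed time.

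The even case rests on a leave-one-out estimate that remains valid for more than $d$ iterations. The odd case uses Gaussian conditioning.

## 1 Introduction

A decomposition of a symmetric tensor $\mathbf T\in(\mathbb R^d)^{\otimes p}$ expresses it through $k$ tensor powers $a_i^{\otimes p}$. The integer $p$ is the *order*, the vectors $a_i$ are the *components*, and the decomposition is *overcomplete* if $k>d$. Recovering the components is the main computational step in the method of moments, and power iteration is the simplest algorithm for it [AGH+14].

We study the standard random model

$$\mathbf T=\sum_{i=1}^k a_i^{\otimes p},\qquad a_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).$$

Let $A\in\mathbb R^{k\times d}$ have rows $a_i^\top$. Starting from a unit vector $x_0$ independent of $A$, power iteration is

$$x_{t+1}=\frac{g(x_t)}{\|g(x_t)\|},\qquad g(x)=\mathbf T(I,x,\dots,x)=\sum_{i=1}^k\langle a_i,x\rangle^{p-1}a_i. \tag{1}$$

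The vector $g$ is proportional to the gradient of $\mathcal S(x)=\sum_i\langle a_i,x\rangle^p$.

For $p=4$ and $d^{3/2}\ll k\ll d^2$, Wu and Zhou [WZ22] showed that (1) stays near $x_0$ for $k^{2/3-o(1)}/d$ steps. They stated a polynomial lower bound for every fixed even order. They also conjectured that the iteration succeeds after a polynomial wait, and they left odd orders open.

Suppose instead that $p\to\infty$ with $k$ and $d$ fixed. Then one step of (1) returns the component that has the largest overlap with $x_0$. This contrast raises our question: *how large must the order be for the polynomial lower bound to fail?* The answer also exhibits a range of orders in which a polynomial wait is provably followed by recovery.

The relevant orders are logarithmic in $k$. The tensor then has quasi-polynomially many entries, and our measure of cost is the number of iterations. The same map is the retrieval rule of a spherical dense associative memory with energy $-\mathcal S$ (compare [KH16]). In that setting a step costs $O(kd)$ operations and $p$ is a design parameter.

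### 1.1 Main results

Throughout, $d\to\infty$, the parity of $p$ is fixed, and

$$\frac{\log k}{\log d}\to c\in(1,\infty),\qquad \frac{p}{\log k}\to u\in[0,\infty).$$

Put $\gamma=1-1/c$, so that $k/d=k^{\gamma+o(1)}$. Let $h(v)=v\log(e/v)$ for $0\le v\le1$, and let $h(v)=1$ for $v>1$. Define $u_*\in(0,1)$ by

$$h(u_*)=\gamma .$$

For example, $u_*\approx0.187$ when $k=d^2$. Let $a_\star$ be the component that maximizes $|\langle a_i,x_0\rangle|$.

**Theorem 1.1** (Sharp thresholds, informal, see Theorems 3.1–3.4). *Let $u>0$. The critical value of $u$ is $u_*$ for odd orders and $2u_*$ for even orders. Above it, power iteration finds $a_\star$ in two steps with high probability. Below it, power iteration needs polynomially many steps to correlate with any component.*

In particular, if $u_*<u<2u_*$, raising an odd order by one increases the number of iterations from two to a power of $d$. On an interval below each threshold we determine the convergence time exactly.

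**Theorem 1.2** (Exact convergence times, informal, see Theorems 3.2 and 3.4).

1. *For even orders and $u_*<u<2u_*$, the iteration finds $a_\star$ after $k^{\gamma-h(u/2)+o(1)}$ steps. The rescaled time has a Weibull limit with shape $2/u$.*
2. *For odd orders and $u$ in an explicit interval to the left of $u_*$, it finds a component other than $a_\star$ after $k^{\xi+o(1)}$ steps, where $\xi=e^{(\gamma-h(u))/u}-1$. The rescaled time has an exponential limit.*

For smaller $u$ we prove lower bounds only. In particular, we do not settle the conjecture of [WZ22] for $p=4$.

**Related work.** The convergence guarantees known to us concern fixed order. Sharan and Valiant [SV17] treat a random start for $k=o(d)$. In the overcomplete case, Anandkumar, Ge and Janzamin use a spectral initialization for $k=O(d)$ [AGJ15], or assume a correlated start [AGJ17]. The closest work is [WZ22], which gives a lower bound but no upper bound. To our knowledge, Theorem 1.2 gives the first matching polynomial bounds for power iteration on a random overcomplete tensor.

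The principle that the largest initial overlap wins is familiar from orthogonal tensors [AGH+14] and multi-spiked tensor PCA [BGP24]. Polynomials of logarithmic degree are used to isolate a component in sum-of-squares rounding [BKS15].

Lucibello and Mézard [LM24] use the random energy model to study one-step retrieval in softmax associative memories. They do not follow the dynamics over many steps. In our model with even order, waiting halves the order that suffices for retrieval.

As $c\to\infty$, our two thresholds tend to $\log k$ and $2\log k$. These are the powers at which a sum of $k$ powers of absolute Gaussians loses its central limit theorem and its law of large numbers [BBM05, Bog06]. Biroli and Mézard [BM24] found the same pair of static transitions in kernel density estimation.

**Proof technique.** For even orders and large $c$, the waiting time can exceed $d$, whereas Gaussian conditioning exhausts the randomness of $A$ in $d$ steps. We therefore use leave-one-out trajectories, an idea taken from work such as [CCFM19]. Our main estimate (Lemma B.2) says that a force applied along one component changes the overlap with that component and, up to a polynomially small error, no other overlap.

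For odd orders we use Gaussian conditioning [BM11, Bol14, WZ22] to obtain a noisy scalar recursion for each of the $k$ overlaps. Wu and Zhou [WZ24] derived a recursion of this type for the single spike of tensor PCA.

**Organization.** Section 2 contains preliminaries and explains the two thresholds. Section 3 states the theorems formally and sketches the main proof. Section 4 lists open questions. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\ell=\log k$ and $N(x)=x/\|x\|$, with $N(0)=x_0$. Scalar functions act on vectors entrywise. The variable $G$ is standard normal, $m_q=\mathbb E|G|^q$, and $\beta$ solves $k\,\mathbb P(|G|>\beta)=1$.

We condition on $x_0$ and put

$$z=Ax_0\sim\mathcal N(0,I_k),\qquad b_i=a_i-z_ix_0 .$$

The $b_i$ are independent standard Gaussian vectors in $x_0^\perp$, and they are independent of $z$. Let $M=|z_\star|$ and $M'$ be the two largest of the $|z_i|$. Our scaling differs from that of [WZ22], but the overlaps and the objective are the same.

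"With high probability" (w.h.p.) means with probability $1-o(1)$. Constants $C$ may depend on fixed parameters such as $c$ and $u$, and may change between lines. By standard tail bounds, w.h.p.

$$\max_{i,j}\big|\langle a_i,a_j\rangle-d\,\mathbf 1_{i=j}\big|\le C\sqrt{d\ell},\qquad M\le\sqrt{2\ell}. \tag{2}$$

We use (2) freely and always take $d$ large.

### 2.2 Convergence of tensor power iteration

Fix any $\varepsilon\in(0,1)$ and define the hitting time

$$\tau=\inf\{t:\ \max_i|\langle N(a_i),x_t\rangle|\ge\varepsilon\}.$$

The iteration is *captured by $a_i$ at time $t$* if $\min_\pm\|x_s\pm N(a_i)\|\le1/\ell$ for all $s\ge t$. Capture at time $t$ implies $\tau\le t$. To detect capture, set

$$R_i(x)=\sum_{j\ne i}\left|\frac{\langle a_j,x\rangle}{\langle a_i,x\rangle}\right|^{p-1}.$$

**Lemma 2.1** (Capture). *Let $u>0$ and assume (2). If $R_i(x_t)\le\ell^{-2}$, then the iteration is captured by $a_i$ at time $t+1$. From time $t+3$ on, its distance to $\pm N(a_i)$ is at most $d^{-p/3}$. The hypothesis holds whenever $\max_{j\ne i}|\langle a_j,x_t\rangle|=o(|\langle a_i,x_t\rangle|)$.*

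*Proof.* Write $R=R_i(x_t)$. We have $g(x_t)=\langle a_i,x_t\rangle^{p-1}(a_i+e)$ with $\|e\|\le2R\|a_i\|$. Hence $x_{t+1}$ is within $4R$ of $\pm N(a_i)$, and (2) gives

$$R_i(x_{t+1})\le k\big[C(R+\sqrt{\ell/d})\big]^{p-1}.$$

Since $p\asymp\ell$, we get $R_i(x_{t+1})\le1/d$, and then $R_i(x_s)\le d^{-p/3}/4$ for all $s\ge t+2$. Under the last condition of the lemma, $R\le k\cdot o(1)^{p-1}\le\ell^{-2}$. ∎

### 2.3 Intuition behind the two thresholds

Both thresholds are visible in the first step.

**Proposition 2.2.** *Let $u>0$. W.h.p., for all $i$,*

$$\frac{\langle a_i,g(x_0)\rangle}{dM^{p-1}}=\Big(\frac{z_i}{M}\Big)^{p-1}+\frac{z_i\,\mathcal S(x_0)}{dM^{p-1}}+O\big(k^{(\gamma-h(u))/2+o(1)}\big). \tag{3}$$

*For even $p$ the middle term is $O(k^{\gamma-h(u/2)+o(1)})$. For odd $p$ it can be absorbed into the error.*

*Proof.* With $f=z^{p-1}$,

$$\langle a_i,g(x_0)\rangle=\|b_i\|^2f_i+z_i\mathcal S(x_0)+\Big\langle b_i,\sum_{j\ne i}f_jb_j\Big\rangle .$$

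Given $z$ and $b_i$, the last term is a centered Gaussian with variance at most $\|b_i\|^2\|f\|^2$. So w.h.p. both it and $(\|b_i\|^2-d)f_i$ are $O(\sqrt{d\ell}\,\|f\|)$ for all $i$. Lemma D.3 gives

$$\|f\|^2\le dM^{2p-2}k^{\gamma-h(u)+o(1)},\qquad |\mathcal S(x_0)|\le dM^pk^{\gamma-h(u/2)+o(1)}.$$

For odd $p$, the sum $\mathcal S(x_0)=\sum_jz_jf_j$ has independent uniform signs given the $|z_j|$. Hence $|\mathcal S(x_0)|\le\ell M\|f\|$ w.h.p. ∎

The first term in (3) is the pull of $a_i$ on its own overlap. The error is the cross-talk from the other components. For $a_\star$, the pull dominates the cross-talk when $u>u_*$.

The middle term pulls the iterate toward its current position, and it causes the trapping found in [WZ22]. For even orders it dominates until $u=2u_*$. It does not change the direction of motion on the sphere, so between the two thresholds it only causes a delay.

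### 2.4 Gaussian conditioning

For a measurable $\varphi:\mathbb R\to\mathbb R$, consider

$$\tilde x_0=x_0,\qquad y_t=A\tilde x_t,\qquad f_t=\varphi(y_t),\qquad \tilde x_{t+1}=N(A^\top f_t).$$

Let $(q_t)$ and $(r_t)$ be the Gram–Schmidt orthonormalizations of $(\tilde x_t)$ and $(f_t)$. Let $P_t$ and $Q_t$ project onto the spans of $q_0,\dots,q_t$ and $r_0,\dots,r_t$. Set $Q_{-1}=0$ and $r_{-1}=0$. If $Q_{t-1}^\perp f_t=0$, choose any unit vector $r_t$ in the range of $Q_{t-1}^\perp$ and put $q_{t+1}=N(P_t^\perp A^\top r_t)$. This degenerate case will not occur on the events we use.

The following is a form of [WZ22, Lemma 2.2].

**Lemma 2.3.** *On an enlarged probability space there are i.i.d. vectors $z_t\sim\mathcal N(0,I_k)$, with $z_0=z$ and $z_t$ independent of $Q_{t-1}$, and variables $\chi_t\geq0$ with $\chi_t^2\sim\chi^2(d-t)$, such that for $t<d-1$,*

$$Aq_t=z_t-Q_{t-1}z_t+\chi_tr_{t-1},\qquad P_t^\perp A^\top f_t=\chi_{t+1}\|Q_{t-1}^\perp f_t\|\,q_{t+1}. \tag{4}$$

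*Proof.* Reveal $Aq_0,A^\top r_0,Aq_1,\dots$ in turn. Each direction is determined by the earlier answers. Given the past, $Q_{t-1}^\perp Aq_t$ is therefore standard Gaussian in the range of $Q_{t-1}^\perp$. Add an independent standard Gaussian in the range of $Q_{t-1}$ to obtain $z_t$.

Likewise, $P_t^\perp A^\top r_t$ is conditionally standard Gaussian in the range of $P_t^\perp$. Call its norm $\chi_{t+1}$. Since $A^\top r_s$ lies in the range of $P_{s+1}$, the second identity follows. For the same reason, $\langle r_s,Aq_t\rangle$ vanishes for $s\le t-2$ and equals $\chi_t$ for $s=t-1$. This gives the first identity. ∎

## 3 Proof overview

We now state the results formally.

**Theorem 3.1.** *Suppose that $p$ is odd and $u>u_*$, or that $p$ is even and $u>2u_*$. Then w.h.p. the iteration is captured by $a_\star$ at time $2$.*

**Theorem 3.2.** *Let $p$ be even and $u_*<u<2u_*$. Put*

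$$t_d=\frac{k\,m_p}{(p-2)\,d\,\beta^{p-2}}=k^{\gamma-h(u/2)+o(1)}.$$

*Then*

$$\tau=(1+o_P(1))\frac{k\,m_p}{(p-2)\,d\,M^{p-2}},\qquad \mathbb P(\tau>s\,t_d)\to\exp(-s^{2/u})\quad\text{for all }s>0.$$

*Moreover, there is $\delta>0$ such that w.h.p. $\|x_t-x_0\|\le k^{-\delta}$ for all $t\le\tau-2$, and the iteration is captured by $a_\star$ at time $\tau+1$.*

**Remark 3.1.** One orthogonalization removes the entire delay. Replace the first step by $x_1=N(g(x_0)-\mathcal S(x_0)x_0)$. The middle term of (3) disappears, and the proof of Theorem 3.1 gives capture at time $2$ for every $u>u_*$.

**Theorem 3.3.** *Let $p\ge4$ be even and $0\le u\le u_*$. Put $\eta=(\gamma-u\log2)/2>0$ and fix $\delta\in(0,\eta)$. Then $\tau>k^{\eta-\delta}$ w.h.p. Moreover, uniformly in $1\le t\le k^{\eta-\delta}$,*

$$\|x_t-x_0\|=(1+o_P(1))\,\frac{t}{m_p}\sqrt{\frac{d\,m_{2p-2}}{k}},\qquad \mathcal S(x_t)-\mathcal S(x_0)=(1+o_P(1))\,\frac{p\,m_{2p-2}}{m_p}\,td .$$

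**Remark 3.2.** Theorem 3.3 includes fixed orders. For $p=4$ it raises the lower bound of [WZ22, Theorem 3.1] to $(k/d)^{1/2-o(1)}$, for every $c>1$. Since $4m_6/m_4=20$, it also extends the growth law $20td$ of [WZ22, Theorem 3.2] from bounded to polynomial times.

**Theorem 3.4.** *Let $p$ be odd and $0<u<u_*$. Put*

$$L_*=\Big(\frac{k\,m_{2p-2}}{d}\Big)^{1/(2p-4)},\qquad \pi_d=k\,\mathbb P(|G|>L_*),$$

$$\xi=e^{(\gamma-h(u))/u}-1>0,\qquad \xi_0=\min\Big\{\frac1{3c},\,u\log2\Big\}.$$

*Then $\pi_d=k^{-\xi+o(1)}$, and the following hold.*

1. *For every $\delta>0$, w.h.p. $\tau>k^{\min(\xi,\xi_0)-\delta}$.*
2. *If $\xi<\xi_0$, then $\mathbb P(\pi_d\tau>s)\to e^{-s}$ for all $s>0$. W.h.p. the iteration is captured at time $\tau+1$ by a component other than $a_\star$.*

The condition $\xi<\xi_0$ holds on an interval to the left of $u_*$, because $\xi\to0$ as $u\uparrow u_*$.

### 3.1 Proof sketch of Theorem 3.2

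**Controlling the bulk.** We truncate the nonlinearity slightly below $\sqrt{2\ell}$. The truncated map is the identity plus a field of size and Lipschitz constant at most $\rho$. The condition $u>u_*$ makes $\rho t_d$ polynomially small. The few components affected by the truncation are nearly orthogonal. Over $O(t_d)$ steps, those other than $a_\star$ amplify perturbations by only a bounded factor.

**Decoupling the overlaps.** We compare trajectories with and without a given component. This shows that each overlap approximately follows

$$y\mapsto y+\frac{d}{k\,m_p}\,y^{p-1}.$$

**The first blow-up.** Started at $|z_i|$, this recursion blows up at time about $km_p/((p-2)d|z_i|^{p-2})$. The two largest overlaps have a relative gap of order $1/\ell$. Since $p\asymp\ell$, their blow-up times differ by a constant factor. Thus $a_\star$ wins, and Lemma 2.1 applies. The Weibull law comes from the Gumbel law of $M$.

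## 4 Conclusion

The polynomial lower bound for power iteration on random overcomplete tensors ends at a logarithmic order, and this order is twice as large in the even case. Just below the thresholds, the two parities converge by different mechanisms. Even orders slowly amplify the largest initial overlap. Odd orders draw almost independent overlaps at every step until one is exceptionally large.

Two questions remain. For even orders and $u\le u_*$, our analysis stops before the iterate leaves the neighborhood of $x_0$, and we do not know whether it later finds a component. For odd orders we expect the exponential law to hold for all $0<u<u_*$. A proof would have to follow an expanding map for more than $d$ steps.

## A Convergence in two steps: Proof of Theorem 3.1

Put $\varrho_j=|z_j/M|^{p-1}$. By Proposition 2.2, there is $\delta>0$ such that w.h.p. $|\langle a_j,g(x_0)\rangle|/(dM^{p-1})$ is within $k^{-\delta}$ of $\varrho_j$ for every $j$. Treating the indices with $\varrho_j\le k^{-\delta/2}$ separately gives

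$$R_\star(x_1)\le k\,(3k^{-\delta/2})^{p-1}+2\sum_{j\ne\star}\varrho_j^{\,p-1}.$$

By Lemma D.3, w.h.p.

$$\sum_{j\ne\star}\varrho_j^{\,p-1}\le\Big(\frac{M'}M\Big)^{(p-1)^2-2\ell}\sum_j\Big|\frac{z_j}M\Big|^{2\ell}\le \ell^2e^{-u^2\sqrt\ell/2}.$$

Thus $R_\star(x_1)\le\ell^{-2}$, and Lemma 2.1 applies. ∎

## B Analysis of even orders: Proofs of Theorems 3.2 and 3.3

Here $p\ge4$ is even and $u<2$. Choose a deterministic level $L\in[\sqrt\ell,\sqrt{2\ell}+1]$ with $\limsup p/L^2<1$. Define

$$\phi(y)=(p-1)\int_0^y\min(|s|,L)^{p-2}\,ds,$$

$$B=\|\phi'\|_\infty,\qquad \sigma^2=\mathbb E\phi'(G)^2,\qquad \lambda=k\,\mathbb E\phi'(G),\qquad \rho=\ell^3\,\frac{\sigma\sqrt{kd}+dB}{\lambda}.$$

Lemma D.2 gives $\lambda=(1+o(1))km_p$ and $\sigma^2\le(2\ell)^pk^{-h(u)+o(1)}$. Consequently

$$\rho\le k^{h(u/2)-\gamma+o(1)}\Big(k^{(\gamma-h(u))/2}+\big(L/\sqrt{2\ell}\big)^p\Big). \tag{5}$$

**Lemma B.1.** *W.h.p., the field $\Delta(x)=\lambda^{-1}A^\top\phi(Ax)-x$ has norm at most $\rho$ and is $\rho$-Lipschitz on the unit sphere.*

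We next raise the truncation level for a few components. Let a set $J\subset[k]$, a level $K$ and an integer horizon $T$ be functions of $z$. Put

$$\kappa=\frac{dpK^{p-2}}{\lambda},\qquad \omega=\rho T+d^{-1/4}.$$

We require, for fixed constants $C_1,\delta_1>0$, that

$$|J|\le d^{1/10},\quad L\le K\le2\sqrt\ell,\quad 1\le T\le k,\quad \kappa T\le C_1,\quad \omega\le k^{-\delta_1}. \tag{6}$$

Let $\psi(y)=\bar y^{\,p-1}-\phi(\bar y)$, where $\bar y$ is $y$ clipped to $[-K,K]$. Put $\phi_j=\phi+\psi\mathbf 1_{j\in J}$. We always have $|\phi_j(y)|\le|y|^{p-1}$. Moreover,

$$\phi_j(y)=y^{p-1}\quad\text{if }|y|\le L,\text{ or if }j\in J\text{ and }|y|\le K. \tag{7}$$

For $I\subset[k]$ with $|I|\le2$, the trajectory that leaves out $I$ is defined by

$$v_I(x)=\frac1\lambda\sum_{j\notin I}\phi_j(\langle a_j,x\rangle)a_j-x,\qquad x_0^I=x_0,\qquad x^I_{t+1}=N\big(x_t^I+v_I(x_t^I)\big).$$

**Lemma B.2** (Response to one component). *Outside an event of probability $o(1)$, (6) implies the following for all $I$ with $|I|\le2$, all $i\in I$ and all real sequences $(\theta_t)$. Define*

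$$w_0=x_0,\qquad w_{t+1}=N\big(w_t+v_I(w_t)+\theta_ta_i/d\big),\qquad s_t=\sum_{r<t}\theta_r.$$

*If $t\le T$ and $\sum_{r<t}|\theta_r|\le\ell^2$, then $\|w_t-x_0\|\le C\omega$ and*

$$\langle a_i,w_t\rangle=z_i+s_t+O(\omega\ell^2),\qquad \langle a_j,w_t\rangle=\langle a_j,x_t^I\rangle+O(\omega\ell^2)\quad(j\ne i).$$

The lemma is uniform over sequences, so $(\theta_t)$ may depend on $A$. We first deduce the theorems and then prove the two lemmas.

### B.1 Proof of Theorem 3.2

Fix $\nu>0$ with $2\nu<1/(10c)$ and $u/2<(1-\nu)^2$. Fix also $\zeta\in(0,1/10)$. Take

$$L=(1-\nu)\sqrt{2\ell},\qquad J=\{j:|z_j|>L-1\},\qquad K=M(4/\zeta)^{1/(p-2)},$$

$$\Lambda=\frac\lambda d,\qquad V=\frac{\Lambda}{(p-2)M^{p-2}},\qquad T=\lfloor(1+\zeta)V\rfloor.$$

By Lemmas D.2 and D.3, both $t_d$ and, w.h.p., $V$ equal $k^{\gamma-h(u/2)+o(1)}$. This exponent is positive because $u<2u_*$.

We check (6). We have $\mathbb E|J|\le k^{2\nu+o(1)}$ and $\kappa T\le C/\zeta$. By (5),

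$$\rho T\le k^{o(1)}\big(k^{(\gamma-h(u))/2}+k^{-u\nu}\big),$$

which is polynomially small because $u>u_*$. So (6) holds w.h.p., with $\delta_1$ independent of $\zeta$.

We also restrict to the event

$$(M/M')^{p-2}\ge1+3\zeta. \tag{8}$$

By Lemma D.3, its probability tends to $(1+3\zeta)^{-2/u}$.

**Step 1. The other overlaps stay below their truncation levels.** Fix $i\ne\star$. The sequence $w_t=x_t^{\{\star\}}$ has the form in Lemma B.2, with $I=\{\star,i\}$ and $\theta_t=\phi_i(\langle a_i,w_t\rangle)/\Lambda$.

Let $Y$ solve $\dot Y=Y^{p-1}/\Lambda$ with $Y(0)=|z_i|+\omega\ell^3$. By (8), we have $Y(0)\le M$, and for $t\le T$,

$$Y(t)^{p-2}=\frac{Y(0)^{p-2}}{1-(t/V)(Y(0)/M)^{p-2}}\le\frac{Y(0)^{p-2}}\zeta .$$

In particular, $Y(t)\le|z_i|+O(\ell^{-1/2})$ and $Y(t)\le4^{-1/(p-2)}K\le K-1/\ell$.

Suppose $|\langle a_i,w_r\rangle|\le Y(r)$ for all $r<t$. Since $Y$ is increasing,

$$\sum_{r<t}|\theta_r|\le\sum_{r<t}\frac{Y(r)^{p-1}}\Lambda\le Y(t)-Y(0)\le1 .$$

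Lemma B.2 then gives $|\langle a_i,w_t\rangle|\le Y(t)$. By induction, for all $t\le T$ and $i\ne\star$,

$$|\langle a_i,x_t^{\{\star\}}\rangle|\le\begin{cases}L-1/2,&i\notin J,\\ K-1/\ell,&i\in J.\end{cases} \tag{9}$$

**Step 2. A scalar recursion for the largest overlap.** Changing the sign of $a_\star$ leaves $\mathbf T$ unchanged, so assume $z_\star=M$. Now apply Lemma B.2 with $I=\{\star\}$ and

$$\theta_t=\langle a_\star,w_t\rangle^{p-1}/\Lambda.$$

Let $t_1$ be the largest $t\le T$ with $\sum_{r<t}|\theta_r|\le\ell^2$, and put $Y_t=M+s_t$.

For $t\le t_1$, the lemma and (9) show that (7) applies to $\langle a_j,w_t\rangle$ for every $j\ne\star$. Hence $w_t=x_t$ for $t\le t_1+1$. The lemma also gives $\langle a_\star,x_t\rangle=Y_t+O(\omega\ell^2)$ for $t\le t_1$. By induction $\theta_t>0$, and since $p\omega\ell^2\to0$,

$$Y_{t+1}=Y_t+(1+o(1))\,Y_t^{p-1}/\Lambda\qquad\text{uniformly in }t\le t_1.$$

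Set $U_t=\Lambda/((p-2)Y_t^{p-2})$. Then $U_0=V$ and

$$U_{t+1}=U_t\Big(1+\frac{1+o(1)}{(p-2)U_t}\Big)^{-(p-2)}.$$

Bernoulli's inequality gives

$$(1-o(1))\frac{U_t}{1+U_t}\le U_t-U_{t+1}\le1+o(1). \tag{10}$$

So $U_t$ falls by $1-o(1)$ per step while $U_t\ge\sqrt V$, and by at least $1/3$ per step while $U_t\ge1$. After that it is multiplied by at most $2/3$ at each step. For $t\le t_1$ we have $Y_t\le2\ell^2$, and hence $U_t\ge e^{-\ell^2}$. It follows that

$$t_1\le(1+o(1))V+3\sqrt V+O(\ell^2)=(1+o(1))V<T.$$

By the maximality of $t_1$, we have $Y_{t_1+1}>\ell^2$, so $U_{t_1+1}=o(V)$. The upper bound in (10) now gives $t_1=(1+o(1))V$.

**Step 3. Capture.** Write

$$g(x_{t_1})/\lambda=q+\theta_{t_1}a_\star/d,\qquad q=x_{t_1}+v_{\{\star\}}(x_{t_1}).$$

By (11) below, $\|q\|=1+o(1)$. Apply Lemma B.2 at time $t_1+1$ to the sequence $(\theta_0,\dots,\theta_{t_1-1},0)$. Together with (9), it gives $\langle a_\star,N(q)\rangle=Y_{t_1}+o(1)$ and $|\langle a_j,N(q)\rangle|\le K$ for $j\ne\star$. Therefore

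$$\frac{\langle a_\star,g(x_{t_1})\rangle}\lambda=(1+o(1))Y_{t_1+1},\qquad \max_{j\ne\star}\frac{|\langle a_j,g(x_{t_1})\rangle|}\lambda\le2K+CY_{t_1+1}\sqrt{\frac\ell d}=o(Y_{t_1+1}).$$

By Lemma 2.1, the iteration is captured by $a_\star$ at time $t_1+2$. For $t\le t_1$ we have $\|x_t-x_0\|\le C\omega$. Hence $t_1<\tau\le t_1+2$.

Letting $\zeta\downarrow0$ proves $\tau/V\to1$ in probability and the last sentence of the theorem. Finally, $V/t_d=(1+o(1))(\beta/M)^{p-2}$. By Lemma D.3 this converges in law to $E_1^{u/2}$, where $E_1$ is standard exponential. ∎

### B.2 Proof of Theorem 3.3

Take $L=K=\sqrt{2\ell}+1$, $J=\emptyset$ and $T=\lfloor k^{\eta-\delta}\rfloor$. Since $h(u)\le\gamma$ and $2h(u/2)=h(u)+u\log2$, (5) gives $\rho\le k^{-\eta+o(1)}$. Also $\kappa\le\rho$, so (6) holds.

Apply Lemma B.2 to $w_t=x_t^\emptyset$, with $I=\{i\}$ and $\theta_t=d\,\phi(\langle a_i,w_t\rangle)/\lambda$. While $|\langle a_i,w_t\rangle|\le L$, we have $|\theta_t|\le dBL/\lambda\le\rho$. By induction, $\|Ax_t^\emptyset-z\|_\infty\le C\omega\ell^2$ for all $t\le T$. The truncation is therefore inactive, so $x_t=x_t^\emptyset$ for $t\le T$, and $\tau>T$.

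Let $\Delta^\perp(x)=\Delta(x)-\langle x,\Delta(x)\rangle x$, and put $\Delta_0=\Delta^\perp(x_0)=\lambda^{-1}\sum_jz_j^{p-1}b_j$. Consider the sum $\sum_jz_j^{2p-2}\mathbf 1\{z_j^2\le2\ell\}$. By Lemma D.2, its mean is $(1+o(1))km_{2p-2}$. Its variance divided by its squared mean is at most $k^{h(u)-1+o(1)}=o(1)$. Hence

$$\|\Delta_0\|^2=(1+o_P(1))\frac{d\,m_{2p-2}}{k\,m_p^2},\qquad\text{where}\quad \frac{d\,m_{2p-2}}{k\,m_p^2}=k^{-2\eta+o(1)}.$$

By Lemma B.1, $\Delta^\perp$ is $C\rho$-Lipschitz and $x_{t+1}=x_t+\Delta^\perp(x_t)+O(\rho^2)$. Thus

$$x_t=x_0+t\Delta_0+O(\rho^2t^2).$$

The function $x\mapsto p\sum_i\int_0^{\langle a_i,x\rangle}\phi$ agrees with $\mathcal S$ at $x_0$ and $x_t$, and its spherical gradient is $p\lambda\Delta^\perp$. Integrating along the geodesic from $x_0$ to $x_t$ gives

$$\mathcal S(x_t)-\mathcal S(x_0)=p\lambda\big(t\|\Delta_0\|^2+O(\rho^3t^2)\big).$$

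For $t\le T$, both error terms have relative size at most $k^{-\delta+o(1)}$. ∎

### B.3 Proof of Lemma B.1

Let $H(x)=\sum_i\phi'(\langle a_i,x\rangle)a_ia_i^\top$. Fix $x$ with $\|x\|\le1$ and a unit vector $w$, and put $X=\phi'(\langle a_1,x\rangle)\langle a_1,w\rangle^2$.

We have $\mathbb E\phi'(\langle a_1,x\rangle)^2\le\sigma^2$ and $\sigma^2\ge B^2\,\mathbb P(|G|>L)\ge B^2k^{-2}$. Split according to whether $\langle a_1,w\rangle^2\le8\ell$, and use Cauchy–Schwarz on the complement. For integers $n\ge2$ this gives

$$\mathbb EX^n\le B^{n-2}\big[(8\ell)^n\sigma^2+2B^2(4n)^nk^{-2}\big]\le n!\,(C\ell B)^{n-2}(C\ell\sigma)^2.$$

Apply Lemma D.1 with $s=Cd\ell$. Take a union bound over a $1/4$-net of unit vectors $w$ and a $k^{-3}$-net of points $x$ in the unit ball. On (2), both $H$ and $\mathbb EH$ are $CpBkd^{3/2}$-Lipschitz, so leaving the second net costs at most $B$. Thus w.h.p.

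$$\sup_{\|x\|\le1}\|H(x)-\mathbb EH(x)\|\le C\ell^2(\sigma\sqrt{kd}+dB)\le\lambda\rho.$$

The matrix $H-\mathbb EH$ is the Jacobian of $A^\top\phi(Ax)-\mathbb EA^\top\phi(Ax)$, which vanishes at $x=0$. On the unit sphere, Gaussian integration by parts gives $\mathbb EA^\top\phi(Ax)=\lambda x$. Both claims follow. ∎

### B.4 Proof of Lemma B.2

Write $A_S$ for the submatrix with rows in $S$. On the sphere,

$$v_I(x)=\Delta(x)-\lambda^{-1}A_I^\top\phi(A_Ix)+\lambda^{-1}A_{J\setminus I}^\top\psi(A_{J\setminus I}x).$$

The first two terms have norm and Lipschitz constant at most $\rho$. By (2) and Gershgorin's theorem, $\|A_J\|\le2\sqrt d$. The function $\psi$ is bounded by $K^{p-1}$ and is $pK^{p-2}$-Lipschitz. The third term therefore has norm at most $2\kappa K\sqrt{|J|/d}\le\kappa d^{-1/4}$. With $D_I(x)=N(x+v_I(x))-x$, we obtain

$$\|v_I(x)\|+\|D_I(x)\|\le C\omega/T. \tag{11}$$

Now suppose that unit vectors $x,x'$ satisfy $x-x'=sa_i/d+e$, where $i\in I$. Since $i\notin J\setminus I$, (2) gives

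$$\|A_{J\setminus I}(x-x')\|\le|s|d^{-1/4}+2\sqrt d\,\|e\|.$$

The third term of $v_I$ changes by at most $2\kappa/\sqrt d$ times this quantity. The first two derivatives of $N$ are bounded near the sphere, so

$$\|D_I(x)-D_I(x')\|\le C\|v_I(x)-v_I(x')\|+\frac{C\omega}T\|x-x'\|\le\frac CT\Big(\frac{\omega|s|}{\sqrt d}+\|e\|\Big). \tag{12}$$

Let $t$ be as in the lemma. By (11), $\|w_r-x_0\|\le C(\omega+\ell^2/\sqrt d)\le C\omega$ for $r\le t$. Hence $|\langle N(a_i),w_r\rangle|\le C\omega$. The derivative of $N$ at $w_r+v_I(w_r)$ therefore maps $a_i$ to $a_i+O(\omega\sqrt d)$. For $r<t$, Taylor's formula gives

$$w_{r+1}=w_r+D_I(w_r)+\theta_ra_i/d+O\big(\omega|\theta_r|/\sqrt d\big).$$

Put $e_r=w_r-x_r^I-s_ra_i/d$. Then $e_0=0$, and by (12),

$$\|e_{r+1}\|\le\Big(1+\frac CT\Big)\|e_r\|+\frac{C\omega}{\sqrt d}\Big(\frac{\ell^2}T+|\theta_r|\Big).$$

Thus $\|e_t\|\le C\omega\ell^2/\sqrt d$. By (2), for every $j$,

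$$\langle a_j,w_t\rangle=\langle a_j,x_t^I\rangle+s_t\mathbf 1_{j=i}+O(\omega\ell^2).$$

It remains to estimate

$$\langle a_i,x_t^I\rangle=z_i\langle x_0,x_t^I\rangle+\langle b_i,x_t^I-x_0\rangle.$$

Given $z$, the trajectory $x^I$ is independent of $b_i$. A Gaussian tail bound and a union bound show that w.h.p. $|\langle b_i,x_t^I-x_0\rangle|\le C\sqrt\ell\,\|x_t^I-x_0\|$ for all $I$, all $i\in I$ and all $t\le k$. By (11), $\|x_t^I-x_0\|\le C\omega$ for $t\le T$. Hence $\langle a_i,x_t^I\rangle=z_i+O(\omega\sqrt\ell)$. ∎

## C Analysis of odd orders: Proof of Theorem 3.4

Put $n=p-1$, which is even. Write $L=L_*$ and $W=\sqrt{km_{2n}}$, so that $L^{n-1}=W/\sqrt d$. Lemma D.2 gives

$$\frac{L^2}{2\ell}\to\frac ue\,e^{\gamma/u}=1+\xi .$$

It follows that

$$\pi_d=k^{-\xi+o(1)},\qquad n/L\asymp\sqrt\ell,\qquad (L+1)^n=k^{o(1)}L^n=k^{o(1)}W/\sqrt d.$$

In this appendix, $X\lesssim Y$ means $X\le k^{o(1)}Y$, uniformly over times and rows. Fix $\delta,C_0>0$ and a deterministic integer horizon

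$$1\le T\le\min\{k^{\xi_0-\delta},\,C_0/\pi_d\}.$$

Run the iteration of Section 2.4 with the clipped function $\varphi(y)=\min(|y|,L+1)^n$. Let $z_t=(z_{t,i})_{i\le k}$ be the vectors of Lemma 2.3, extended to an infinite i.i.d. sequence. Call $(t,i)$ a *spike* if $t\le T$ and $|z_{t,i}|\ge L-1$. Let $E$ be the set of rows that have a spike.

**Lemma C.1.** *W.h.p. the following hold.*

*(a) We have $|E|\lesssim1$, and no two spikes share a row or a time. Each spike $(t,i)$ satisfies $|z_{t,i}|\le L+1/2$ and $|z_{t+1,i}|\le\ell^{1/3}$.*

*(b) Uniformly in $t<T$ and $i$, we have $\|A^\top f_t\|=(1+o(1))\sqrt d\,W$ and*

$$y_{t+1,i}=z_{t+1,i}+(1+o(1))\,L^{1-n}\varphi(y_{t,i})+O(k^{-\delta/2}). \tag{13}$$

We first deduce the theorem. By (13), $\|y_t\|_\infty\lesssim1$ for $t\le T$. Since $Le^{-n/(2L)}=o(\ell^{-2})$, we also have

$$|y_{t,i}|\le L-\tfrac12\quad\Longrightarrow\quad|y_{t+1,i}-z_{t+1,i}|\le\ell^{-2}. \tag{14}$$

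Fix a small $\zeta>0$. Let $t_-\le t_0\le t_+$ be the first times at which $\|z_t\|_\infty$ exceeds $L(1-\zeta/n)$, $L$ and $L(1+\zeta/n)$, respectively. These times are geometric, and $\pi_dt_0$ converges in law to a standard exponential. Since $L^2/n$ is bounded, the three success probabilities agree up to a factor $1+O(\zeta)$. Hence $\mathbb P(t_-\ne t_+)\le C\zeta+o(1)$.

**Step 1. No escape before $t_-$.** By (14), each row satisfies $|y_{t,i}-z_{t,i}|\le\ell^{-2}$ up to and including the time of its spike. If it has no spike, this holds up to time $T$.

Suppose the spike of row $i$ occurs at time $s<t_-$. Then $|y_{s,i}|\le L(1-\zeta/(2n))$. If $s<T$, (13) gives

$$|y_{s+1,i}|\le\ell^{1/3}+(1+o(1))Le^{-\zeta/2}\le L-1.$$

From then on, (14) applies to this row again.

The clipping is therefore inactive for $t\le\min(t_-,T)$. So $x_t=\tilde x_t$ for $t\le\min(t_-+1,T)$, and

$$\tau>\min(t_-+1,T).$$

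For part 1, we may assume $\delta<\min(\xi,\xi_0)$. Take $T=\lfloor k^{\min(\xi,\xi_0)-\delta}\rfloor$. Then $t_->T$ w.h.p., which proves part 1.

**Step 2. Escape at $t_+$.** Let $\xi<\xi_0$, choose $\delta<\xi_0-\xi$, and take $T=\lfloor C_0/\pi_d\rfloor$. Suppose that $t_-=t_+=t\le T-2$, and let $i$ be the row with a spike at time $t$. Then $|y_{t,i}|\ge L(1+\zeta/(2n))$, so (13) gives

$$y_{t+1,i}\ge Le^{\zeta/3}.$$

By Step 1 and Lemma C.1(a), all other rows satisfy $|y_{t+1,j}|\le L+1$. Hence

$$g(x_{t+1})=A^\top f_{t+1}+\Theta a_i,\qquad \Theta=y_{t+1,i}^n-(L+1)^n\ge k^{u\zeta/4}L^n.$$

Lemma C.1(b) gives

$$\|AA^\top f_{t+1}\|_\infty=\|A^\top f_{t+1}\|\,\|y_{t+2}\|_\infty\lesssim\sqrt d\,W\le dL^n .$$

Thus $\langle a_i,g(x_{t+1})\rangle=(1+o(1))d\Theta$, while $\langle a_j,g(x_{t+1})\rangle=o(d\Theta)$ uniformly in $j\ne i$. By Lemma 2.1, the iteration is captured by $a_i$ at time $t+3$. So $\tau\in\{t_0+2,t_0+3\}$.

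The index $\star$ is a function of $z_0$, and therefore

$$\mathbb P(\star\in E)\le(k+T)\,\mathbb P(|G|\ge L-1)\to0.$$

Hence $i\ne\star$ w.h.p. Letting $\zeta\downarrow0$ and $C_0\uparrow\infty$ proves part 2. ∎

### C.1 Proof of Lemma C.1

**Part (a).** The expected number of spikes is at most $C(T+1)\pi_de^L\le e^{C\sqrt\ell}$. The expected numbers of pairs of spikes sharing a row or a time are at most $e^{C\sqrt\ell}/k$ and $e^{C\sqrt\ell}\pi_d$. The expected numbers of spikes violating the last two bounds are at most $Ce^{-L/2}$ and $e^{C\sqrt\ell-\ell^{2/3}/2}$. Markov's inequality proves (a).

**Part (b).** Put

$$Z=[z_0,\dots,z_T],\qquad \bar f_t=\max(1,\varphi(z_t)),\qquad \mu=k^{-u\log2}+\frac1d,\qquad \bar\alpha=\frac T{\sqrt d}+\sqrt T\mu .$$

The choice of $T$ ensures that $T\mu\le\sqrt T\bar\alpha\lesssim k^{-\delta}$. We claim that w.h.p., for all $s,t\le T$,

$$\|Q_{t-1}z_t\|\lesssim\sqrt T,\qquad |\chi_t-\sqrt d|\lesssim1, \tag{15}$$

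$$\|\bar f_t\|^2=(1+o(1))W^2,\qquad \langle\bar f_s,\bar f_t\rangle\lesssim\mu W^2\quad(s\ne t), \tag{16}$$

$$\sup_{\|\alpha\|=1}|\langle z_s,\varphi(Z\alpha)\rangle|\lesssim\sqrt T\,W. \tag{17}$$

The bounds (15) are chi-square tail bounds.

The sums in (16) have independent nonnegative terms bounded by $(L+1)^{2n}\lesssim W^2/d$. By Lemma D.2, the first has mean $(1+o(1))W^2$, and the second has mean at most $k(1+m_n)^2\lesssim2^{-n}W^2$. Lemma D.1 with $s=C\ell$ gives (16).

For (17), part (a) lets us insert the factor $\mathbf 1\{|z_{s,i}|\le L+1\}$ in the $i$th summand. The summands are centered because $\varphi$ is even. They have size $\lesssim W/\sqrt d$ and total variance $\lesssim W^2$. Apply Lemma D.1 with $s=CT\ell$ on a $k^{-3}$-net of unit vectors $\alpha$. The sum is Lipschitz in $\alpha$ with constant $\lesssim k\sqrt T\,W$, so the bound extends to the sphere.

The rest of the proof is deterministic. Let $\hat f_s=N(f_s)$, and let $\alpha_s=(\langle q_j,\tilde x_s\rangle)_{j\le T}$, a unit vector. We prove the following statement by induction on $t$.

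> $(\mathrm H_t)$ For every $s\le t$ and $i\notin E$, both $y_{s,i}$ and $(Z\alpha_s)_i$ are within $\ell^{-2}$ of $z_{s,i}$. Moreover, $y_s-Z\alpha_s=\sqrt d\sum_{j<s}\nu_{s,j}\hat f_j$ with $\sum_j|\nu_{s,j}|\le2$.

The statement $(\mathrm H_0)$ holds because $y_0=z_0=Z\alpha_0$. Assume $(\mathrm H_t)$ for some $t<T$. The estimates below use only this hypothesis, part (a) and (15)–(17), so the $k^{o(1)}$ factors do not accumulate over time.

**Step 1. The $f_s$ are nearly orthogonal.** For $i\notin E$ and $s\le t$, we have $\max(1,f_{s,i})=(1+O(1/\ell))\bar f_{s,i}$. The rows in $E$ contribute $\lesssim W^2/d$ to any of the inner products below, and $k=o(W^2)$. So (16) gives, for distinct $j,s\le t$,

$$\|f_s\|=(1+o(1))W,\qquad 0\le\langle\hat f_j,\hat f_s\rangle\lesssim\mu,\qquad \langle\hat f_j,\bar f_s\rangle\lesssim\mu W. \tag{18}$$

Since $T\mu\lesssim k^{-\delta}$, the Gram matrix of $\hat f_0,\dots,\hat f_t$ has its eigenvalues in $[1/2,2]$. Consequently,

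$$\|Q_{t-1}\hat f_t\|+\|r_t-\hat f_t\|\lesssim\sqrt T\mu. \tag{19}$$

**Step 2. The new iterate is nearly orthogonal to the old ones.** For $i\notin E$, we have $|\varphi'|\le2n\bar f_{t,i}$ on the interval between $y_{t,i}$ and $(Z\alpha_t)_i$. By $(\mathrm H_t)$ and (18),

$$\|f_t-\varphi(Z\alpha_t)\|_1\le|E|(L+1)^n+2n\sqrt d\sum_{j<t}|\nu_{t,j}|\langle\hat f_j,\bar f_t\rangle\lesssim\sqrt d\,\mu W .$$

Together with (17), this gives $|\langle z_s,f_t\rangle|\lesssim(\sqrt T+\sqrt d\,\mu)W$. By (4),

$$\langle Aq_s,f_t\rangle=\langle z_s,f_t\rangle-\langle Q_{s-1}z_s,f_t\rangle+\chi_s\langle r_{s-1},f_t\rangle .$$

The second term is $\lesssim\sqrt T\,W$ in absolute value by (15). The third terms, as a vector indexed by $s\le t$, have norm at most $2\sqrt d\,\|Q_{t-1}f_t\|$. Summing squares and using (19) gives

$$\|P_tA^\top f_t\|\lesssim\bar\alpha\sqrt d\,W.$$

By (4), (15) and (19), the coefficient of $q_{t+1}$ in $A^\top f_t$ is $(1+o(1))\sqrt d\,W$. This proves the norm estimate in (b). Writing $e_{t+1}$ for the standard basis vector, we also obtain

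$$\|\alpha_{t+1}-e_{t+1}\|\lesssim\bar\alpha,\qquad \|Z\alpha_{t+1}-z_{t+1}\|_\infty\lesssim\sqrt T\bar\alpha\lesssim k^{-\delta}. \tag{20}$$

**Step 3. The scalar recursion.** By (4),

$$y_{t+1}-Z\alpha_{t+1}=\sum_{s\le t+1}\alpha_{t+1,s}\,(\chi_sr_{s-1}-Q_{s-1}z_s).$$

This vector lies in the range of $Q_t$. By (15), (19) and (20), its distance from $\sqrt d\,\hat f_t$ is $\lesssim\sqrt d\,\bar\alpha+T\lesssim\sqrt d\,\bar\alpha$. The bound on the Gram matrix then gives

$$y_{t+1}-Z\alpha_{t+1}=\sqrt d\,\hat f_t+\sqrt d\sum_{j\le t}\nu'_j\hat f_j,\qquad \sum_j|\nu'_j|\lesssim\sqrt T\bar\alpha\lesssim k^{-\delta}. \tag{21}$$

We have $\sqrt d\,\|\hat f_j\|_\infty\lesssim1$ and $\sqrt d\,\hat f_t=(1+o(1))L^{1-n}f_t$. So (20) and (21) imply (13), and hence (14), at time $t$. Every $i\notin E$ has $|y_{t,i}|\le L-1/2$. Thus (14), (20) and (21) give $(\mathrm H_{t+1})$. ∎

## D Supporting lemmas

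**Lemma D.1** (Bernstein's inequality, [BLM13, Theorem 2.10]). *Let $X_i$ be independent, with $\sum_i\mathbb E|X_i|^n\le\frac{n!}2vb^{n-2}$ for all integers $n\ge2$. Then for all $s>0$,*

$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|\ge\sqrt{2vs}+bs\Big)\le2e^{-s}.$$

*The hypothesis holds in particular if $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le v$.*

**Lemma D.2** (Gaussian moments). *Let $q\ge1$ and $q/(2\ell)\to v\in[0,\infty)$.*

*(a) We have $m_q\asymp(q/e)^{q/2}$. If $v\le1$, then $m_q=(2\ell)^{q/2}k^{-h(v)+o(1)}$.*

*(b) We have $\mathbb E\min(|G|,\sqrt{2\ell}+1)^q\le(2\ell)^{q/2}k^{-h(v)+o(1)}$.*

*(c) If $L\to\infty$ and $\limsup q/L^2<1$, then $\mathbb E|G|^q\mathbf 1\{|G|>L\}=o(m_q)$.*

*Proof.* Part (a) is Stirling's formula. It implies (b) for $v\le1$. For $v>1$, bound the expectation in (b) by $(\sqrt{2\ell}+1)^{q-2\ell}m_{2\ell}$. The expectation in (c) is at most

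$$L^{q-L^2}m_{L^2}\le Cm_q\exp\{-L^2(1-h(q/L^2))/2\}=o(m_q).\qquad∎$$

**Lemma D.3** (Gaussian extremes). *Let $E_1,E_2$ be independent standard exponentials. If $u>0$, then*

$$\big((\beta/M)^{p-2},\,(\beta/M')^{p-2}\big)\ \xrightarrow{\ \text{law}\ }\ \big(E_1^{u/2},\,(E_1+E_2)^{u/2}\big).$$

*Moreover, w.h.p.*

$$2\ell-2\log\ell\le M^2\le2\ell,\qquad \frac{M'}M\le1-\ell^{-3/2},\qquad \sum_i\Big|\frac{z_i}M\Big|^{2\ell}\le\ell^2 .$$

*If $q/(2\ell)\to v\in(0,\infty)$, then w.h.p. $\sum_i|z_i/M|^q\le k^{1-h(v)+o(1)}$.*

*Proof.* Let $F(s)=\mathbb P(|G|>s)$. The variables $F(|z_i|)$ are independent and uniform, so $(kF(M),kF(M'))$ converges in law to $(E_1,E_1+E_2)$. Mills' ratio gives $\beta^2=2\ell-\log\ell+O(1)$, and $kF(\beta+s/\beta)\to e^{-s}$ locally uniformly in $s$. Therefore

$$\big(\beta(M-\beta),\,\beta(M'-\beta)\big)\ \xrightarrow{\ \text{law}\ }\ \big(-\log E_1,\,-\log(E_1+E_2)\big).$$

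Since $p/\beta^2\to u/2$, this gives the limit law and the bounds on $M$ and $M'$.

Next, $\mathbb E\sum_i|z_i|^{2\ell}\le C(2\ell)^\ell$ by Lemma D.2(a), while $M^{2\ell}\ge(2\ell)^{\ell-1}$ w.h.p. Markov's inequality gives the bound on the first power sum. The last claim follows in the same way from Lemma D.2(b) and $M^q=(2\ell)^{q/2}k^{o(1)}$. ∎
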